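# On the Length of Oblivious Simplex Schedules for MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Simplex method solves a Markov Decision Problem (MDP) by switching one improving state-action pair at a time. Its subexponential bounds are known to survive when the algorithm is told only which pairs are improving. We ask what remains when it is told nothing. An *oblivious schedule* is a list of state-action pairs written down before the MDP is seen. Each pair in turn is switched if it is improving, and skipped otherwise. We prove that a single schedule of length $\mathrm{poly}(n,k)\cdot e^{O(\sqrt{n\log n\log k})}$ solves every MDP with $n$ states and $k$ actions, from every initial policy. The result extends to all nondegenerate linear programs. The best previous bounds known to us for rules of this kind are exponential, even for $k=2$. We also prove that no schedule of length $n^{o(\log n)}$ solves all two-action MDPs, whereas an explicit schedule of polynomial length solves all deterministic MDPs.

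**Keywords:** Markov Decision Process · Linear Programming · Simplex · Non-adaptive Algorithms · Lower Bounds

## 1 Introduction

A Markov Decision Problem (MDP) [21] with $n\ge2$ states and $k\ge2$ actions induces a linear program (LP) whose vertices are its $k^n$ policies. The Simplex method walks through these vertices by improving one state-action pair at a time. Many pivot rules need exponentially many steps, but the Random-Facet rule of Kalai [14] and of Matoušek, Sharir, and Welzl [16] needs only subexponentially many in expectation. Like all the bounds in this paper, that bound depends on $n$ and $k$ alone.

Mukherjee and Kalyanakrishnan [17] examined how much information such guarantees require. Their *Algebraic Simplex* (AS) algorithms receive no values, gains, or fluxes, only the set of improving pairs. They studied three settings: many states, many actions, and deterministic transitions. In the first, their version $\mathcal L_1'$ of Random-Facet takes $\mathrm{poly}(n,k)\cdot e^{O(\sqrt{n\log nk})}$ expected steps.

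An AS algorithm uses the improving set for two purposes: to ensure that its switch is legal, and to decide what to try afterwards. The first is part of the definition of the Simplex method. In this paper, we ask whether the second is needed.

### 1.1 Oblivious Schedules

A *schedule* is a finite sequence of state-action pairs. The pairs are offered in order, and each is switched exactly when it improves the current policy. As in a sorting network, the outcome of an offer has no effect on later offers. A schedule is *universal* if it ends at an optimal policy for every MDP of the given size and every initial policy. Let $\ell(n,k)$ be the length of a shortest universal schedule. Is $\ell(n,k)$ polynomial, exponential, or in between?

We show that it is in between. For every fixed $k$,

$$n^{\Omega(\log n)}\ \le\ \ell(n,k)\ \le\ e^{O(\sqrt{n\log n})}.$$

Our results are as follows.

1. **Many states** (Section 4). For all $n$ and $k$, we have $\ell(n,k)\le \mathrm{poly}(n,k)\cdot e^{O(\sqrt{n\log n\log k})}$. For fixed $k$, this is the bound stated for $\mathcal L_1'$, now obtained without feedback and in the worst case. The same schedule solves every nondegenerate LP with $n$ equations and $nk$ variables.
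2. **Many actions** (Section 5). For fixed $n$, a random schedule of length $O(k)$ solves any given MDP with probability at least $1/2$.
3. **Deterministic transitions** (Section 6). An explicit schedule of length $O(n^5k^2\log n)$ solves all deterministic MDPs (DMDPs).
4. **Lower bound** (Section 7). Every schedule, even a random one, needs length $n^{\Omega(\log n)}$ on some two-action MDP.

The first and last are our main results. Sections 2 and 3 give definitions and review earlier work.

## 2 MDPs and Induced LPs

An MDP $(S,A,T,R,\gamma)$ has $n$ states, $k$ actions, transition probabilities $T(s,a,s')$, real rewards $R(s,a)$, and a discount factor $\gamma\in[0,1)$. The **values** and **action values** of a policy $\pi:S\to A$ are determined by

$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$

The **gain** of $(s,a)$ is $Q^\pi(s,a)-V^\pi(s)$, and the pair is **improving** if its gain is positive. Switching an improving pair $(s,a)$ raises the value of $s$ and lowers no value. A policy is optimal exactly when it has no improving pair [21].

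More generally, consider an LP

$$\max\{c^\top x : \mathbf Ax=b,\ x\ge0\}$$

with $n$ independent rows and a set $P$ of $m$ columns. Throughout, LPs have a finite optimum and are **nondegenerate**: every basic feasible solution has $n$ positive entries. A **basis** means a feasible basis $\pi\subseteq P$, and $f(\pi)$ is its objective value. A column is improving if its reduced cost is positive. We use two standard facts.

- **(P1)** Pivoting on an improving column exchanges it for one column of the basis and strictly increases $f$.
- **(P2)** If no column of $H\subseteq P$ improves $\pi$, then $\pi$ maximises $f$ among the bases contained in $H\cup\pi$.

The flux LP of an MDP has this form, with $P=S\times A$. Its bases are the policies, and its reduced costs are the gains [20].

## 3 Oblivious Computation Model

We call the elements of $P$ **letters**. A **schedule** is a word over $P$. To run it from a basis, read its letters in order and pivot on each one that is improving when read. The schedule **solves** an instance if the final basis is optimal. Its length bounds both the number of pivots and the number of reduced costs examined.

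A **random schedule** is a distribution on words that does not depend on the instance. Its length is the largest length in its support. A **sweep** of $\Sigma\subseteq P$ lists each letter of $\Sigma$ once. Logarithms are natural unless a base is shown.

### 3.1 Usage of feedback in pivot rules

Two classical rules are oblivious. Cunningham's rule [5] repeats one sweep, and is exponential on MDPs [2]. Random-Edge corresponds to a word of independent uniform letters. For $k=2$ it needs at most $\mathrm{poly}(n)\cdot1.8^n$ steps in expectation [12], which is the best earlier bound we know for an oblivious rule. It also has a lower bound of the form $2^{n^{\Omega(1)}}$ on MDPs [9]. Input-independent update orders have been studied for shortest-path relaxation [7] and for Boolean networks [1].

The subexponential algorithms are adaptive. Random-Facet makes its second recursive call only when a test calls for it, and making that call unconditionally gives an exponential word. For $k=2$, Random-Facet takes at most $e^{2\sqrt n}$ expected steps [10], and Hansen and Zwick [13] recently reduced the query bound to $e^{\sqrt{(2+o(1))n}}$. Our exponent is larger than these by a factor of order $\sqrt{\log n}$.

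Two recent lower bounds apply to whole classes of algorithms. Disser, Loho, Maat, and Mosis [6] treat ranking-based rules with a sublinear number of memory states, whereas a schedule has as many memory states as letters. Baligács, Disser, and Mosis [3] prove an $n^{\Omega(\log n)}$ query bound for all algorithms on acyclic unique sink orientations. Their orientations are not guaranteed to come from LPs or MDPs. Our bound has the same form, concerns a smaller class of algorithms, and holds on actual MDPs.

| Algorithm | Instances | Upper bound on steps | Feedback used |
|---|---|---|---|
| $\mathcal L_1'$ [16, 17] | MDPs | $\mathrm{poly}(n,k)\, e^{O(\sqrt{n\log nk})}$, expected | improving set |
| $\mathcal L_2'$ [4, 17] | MDPs | $O(n^3k)+e^{O(\sqrt{n\log n})}$, expected | improving set |
| Max-gain [11, 20] | DMDPs | $O(n^4k^2\log^2n)$ | gains |
| Random-Edge [12] | $k=2$ | $\mathrm{poly}(n)\,1.8^n$, expected | none |
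| $\mathcal W_1$ (this paper) | MDPs | $\mathrm{poly}(n,k)\, e^{O(\sqrt{n\log n\log k})}$ | none |
| $\mathcal W_2$ (this paper) | MDPs | $k\cdot n^{O(n)}$, with probability $1/2$ | none |
| $\mathcal W_3$ (this paper) | DMDPs | $O(n^5k^2\log n)$ | none |

Table 1: Upper bounds with and without feedback.

## 4 $\mathcal W_1$: Nested Deletion

Random-Facet deletes a random letter, solves what remains, and restores the letter. At that point a random number of letters can no longer leave the basis, so the remaining problem has smaller "hidden dimension" [16]. Our schedule bets that this number is at least $\Delta$, and reserves only enough space for that case. It repeats the whole attempt often enough that the bet is eventually won throughout a long run of deletions.

There is a second difficulty. Random-Facet never deletes a letter of the current basis, and a schedule cannot see which letters those are. We handle this with preliminary calls of smaller dimension, which are likely to push a deleted letter out of the basis. The resulting pattern of cheap calls around one full call resembles Parys's algorithm for parity games [18].

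### 4.1 Algorithm: $\mathcal W_1$

A **task** in an LP is a triple $(\pi,F,H)$, where $\pi$ is a basis and $F\subseteq\pi\subseteq H\subseteq P$. Its **dimension** is $|\pi\setminus F|$. It is **over** $\Sigma$ if $H\setminus F\subseteq\Sigma$. We run a word on the task by starting at $\pi$ and ignoring letters outside $H$. The task is **completed** if, at some moment, the current basis lacks a letter of $F$ or has no improving letter in $H$.

A **$(\theta,\Sigma)$-solver** is a random word over $\Sigma$ that completes each task over $\Sigma$ of dimension at most $\theta$, in each LP, with probability at least $1/2$. Negative values of $\theta$ are read as $0$. Let $\lambda(\theta,g)$ be the least length of such a solver when $|\Sigma|=g$. The following properties are immediate.

- A concatenation of $r$ independent solvers fails with probability at most $2^{-r}$.
- One sweep completes a task of dimension $0$, and $2^g$ sweeps complete any task over $\Sigma$.
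- A task over $\Sigma$ has dimension at most $g$.
- The function $\lambda$ is nondecreasing in both arguments. For the second argument, erase the surplus letters: each is outside $H$ or inside $F$, so it has no effect before completion.

Algorithm 1 builds a word from smaller solvers. Its parameters are integers $d\ge\theta\ge1$, $\Delta\ge1$, and $g'\ge1$. Put $r=\lceil\log_2(576d^2(d+1))\rceil$. All random draws are fresh.

```
Algorithm 1  Nested deletion
1: procedure NEST(Σ)
2:     if |Σ| ≤ g′ then return a (θ, Σ)-solver
3:     Pick X ⊆ Σ uniformly at random with |X| = ⌈|Σ| / (24d²)⌉
4:     for i = 1, …, d+1 do
5:         Y_i ← concatenation of r independent (θ−Δ, Σ)-solvers
6:     Y ← Y_1 ⋯ Y_d with all letters of X erased
7:     return Y · NEST(Σ \ X) · sweep(Σ) · Y_{d+1}
```

The schedule $\mathcal W_1$ applies this construction recursively, with the parameters and numbers of repetitions given below.

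### 4.2 Analysis

**Theorem 1.** *For all $m\ge n\ge2$, there is a schedule of length*

$$\mathrm{poly}(m)\cdot e^{O\left(\sqrt{n\log n\log(2m/n)}\right)}$$

*that solves every nondegenerate LP with $n$ rows and $m$ columns from every basis. In particular, $\ell(n,k)\le\mathrm{poly}(n,k)\cdot e^{O(\sqrt{n\log n\log k})}$.*

We first analyse one level of the recursion. Put $\beta=|X|/|\Sigma|$ and $\kappa=2\Delta-2+\frac18$.

**Lemma 1.** *Suppose that, for every $X$, the word $\mathrm{NEST}(\Sigma\setminus X)$ completes each task over $\Sigma\setminus X$ of dimension at most $\theta$ with probability at least $\alpha$. Then the word in line 7 completes each task over $\Sigma$ of dimension at most $\theta$ with probability at least $(1-\kappa\beta)\alpha$.*

*Proof.* A given letter of $\Sigma$ lies in $X$ with probability $\beta\ge1/(24d^2)$. Two given letters both lie in $X$ with probability

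$$\beta\cdot\frac{|X|-1}{|\Sigma|-1}\le\frac{\beta}{24d^2}. \tag{1}$$

Also, $(d+1)2^{-r}\le\beta/24$.

Fix a task $(\pi,F,H)$. If its dimension is at most $\theta_0=\max\{\theta-\Delta,0\}$, then $Y_{d+1}$ alone gives the claim. Otherwise, replace $\theta$ by the actual dimension and then $\Delta$ by $\theta-\theta_0$. This does not increase $\Delta$. We may therefore assume that $K=\pi\setminus F$ has size $\theta\ge\Delta$.

*The prefix.* Let $\mathcal A$ be the event that, after $Y$, the task is completed or the current basis $\rho$ satisfies one of the following:

1. $\rho\cap X\subseteq F$;
2. no letter of $H\setminus X$ improves $\rho$.

If $X\cap K=\emptyset$, then condition 1 holds. By (1), the probability that $|X\cap K|\ge2$ is at most $\beta/48$. The remaining case, $|X\cap K|=1$, has probability at most $\theta\beta$. Condition on this case and on $X\setminus K$. Then $X\cap K=\{h\}$ with $h$ uniform in $K$, and $H'=(H\setminus X)\cup\pi$ does not depend on $h$.

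Consider an auxiliary run of the *unerased* word $Y_1\cdots Y_d$ on the task $(\pi,F,H')$. This run is independent of $h$. Call a letter of $K$ a *survivor* as long as it has never left the basis.

Suppose that, just before $Y_i$, the auxiliary task is not completed and there are at least $\Delta$ survivors. Adding the survivors to $F$ gives a task of dimension at most $\theta-\Delta$. Hence, with probability at least $1-2^{-r}$, the word $Y_i$ completes the auxiliary task or removes a survivor. Except with probability $d2^{-r}$, the auxiliary run therefore completes its task or ends with at most $\Delta-1$ survivors. In the latter case, $h$ is a survivor with probability at most $(\Delta-1)/\theta$.

The actual and auxiliary runs differ only in offers of letters from $F\cup\{h\}$. They thus agree up to and including the first pivot that removes such a letter. Consider the first moment at which the auxiliary task is completed or $h$ leaves.

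- If a letter of $F$ leaves, the actual task is completed.
- If no letter of $H'$ is improving, condition 2 holds for the rest of $Y$.
- If $h$ leaves, it cannot return during $Y$, so condition 1 holds.

Consequently,

$$\Pr[\text{not }\mathcal A]\le(\Delta-1)\beta+\beta/48+d2^{-r}. \tag{2}$$

*The inner call.* Suppose that $\mathcal A$ holds and the task is not yet completed. Under condition 1, the triple $(\rho,F,(H\setminus X)\cup F)$ is a task over $\Sigma\setminus X$. Under condition 2, the inner call makes no pivot. In both cases, with conditional probability at least $\alpha$, the inner call completes the original task or ends at a basis $\rho'\supseteq F$ with no improving letter in $H\setminus X$.

Call a basis $\sigma$ *admissible* if $F\subseteq\sigma\subseteq H$. By (P2),

$$f(\rho')\ge f(\sigma)\quad\text{for every admissible $\sigma$ with }(\sigma\setminus F)\cap X=\emptyset. \tag{3}$$

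*The suffix.* Fix a best admissible basis $\sigma^\star$, and write $\sigma^\star\setminus F=\{h_1,\dots,h_\theta\}$. Let $\sigma_i$ be a best admissible basis that omits $h_i$, and put $v_i=f(\sigma_i)$. If there is no such basis, put $v_i=-\infty$. Number the letters so that $v_1\le\dots\le v_\theta$. None of these objects depends on $X$.

Let $\mathcal B$ be the event that $X$ avoids $h_1,\dots,h_{\Delta-1}$, and that for no $i$ does $X$ contain both $h_i$ and a letter of $\sigma_i\setminus F$. By (1),

$$\Pr[\text{not }\mathcal B]\le(\Delta-1)\beta+\beta/24. \tag{4}$$

On $\mathcal B$ we have $f(\rho')\ge v_\Delta$. Indeed, if $X$ contains no $h_i$, apply (3) to $\sigma^\star$. Otherwise $X$ contains some $h_i$ with $i\ge\Delta$, and either $v_\Delta=-\infty$ or (3) applies to $\sigma_i$.

Unless the task is completed by the end of the sweep, the sweep makes a pivot, so that $f>v_\Delta$ from then on. Every admissible basis visited afterwards contains $h_1,\dots,h_\Delta$. Add these letters to $F$. The new task has dimension $\theta-\Delta$, and completing it completes the original task. The word $Y_{d+1}$ does so with probability at least $1-2^{-r}$.

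By (2) and (4), the overall success probability is at least

$$\left(1-2(\Delta-1)\beta-\beta/16-(d+1)2^{-r}\right)\alpha\ \ge\ (1-\kappa\beta)\alpha.\qquad\square$$

From here on, $d_0$ is a sufficiently large absolute constant.

**Lemma 2.** *Let $d\ge d_0$, $1\le\theta\le d$, $1\le\Delta\le d/12$, $g>d/2$, and $3/d\le x\le d$. Put $g'=\lfloor\max\{ge^{-x},d/2\}\rfloor$. Then*

$$\lambda(\theta,g)\le3e^{4\kappa x}\left(\lambda(\theta,g')+d^5\big(\lambda(\theta-\Delta,g)+g\big)\right). \tag{5}$$

*Proof.* Let $\beta_1,\beta_2,\dots$ be the fractions deleted at successive levels of NEST. Each lies between $1/(24d^2)$ and $3/d$. Every deletion but the last leaves more than $ge^{-x}$ letters, so $\sum_i\beta_i\le x+3/d\le2x$. There are thus at most $48d^3$ levels. Each adds one sweep and $(d+1)r$ smaller solvers, so the expression in the outer parentheses of (5) bounds the length of NEST.

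Since $\kappa\beta_i\le1/2$, Lemma 1 gives a success probability of at least

$$\tfrac12\prod_i(1-\kappa\beta_i)\ge\tfrac12e^{-4\kappa x}.$$

A concatenation of $\lceil2e^{4\kappa x}\rceil$ independent copies is therefore a solver. $\square$

To obtain one word for all instances, we use the sign-pattern bound of Warren [22] and Pollack and Roy [19]. For $q,D\ge2$, any $q$ real polynomials of degree at most $D$ in $v$ variables realise at most $(Dq)^{O(v)}$ sign vectors in $\{-,0,+\}^q$.

**Lemma 3.** *A concatenation of $O(n^2m\log m)$ independent $(n,P)$-solvers solves all LPs with $n$ rows and $m$ columns, from all bases simultaneously, with probability at least $1-2^{-m}$.*

*Proof.* Consider the minors of orders $n$ and $n+1$ of $\begin{pmatrix}\mathbf A&b\\c^\top&0\end{pmatrix}$. By Cramer's rule, their signs determine the feasible bases and the improving columns. They also determine each pivot, since pivoting on $p$ from $\pi$ leads to the only other feasible basis in $\pi\cup\{p\}$.

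There are $m^{O(n)}$ such minors, of degree at most $n+1$, in $O(nm)$ variables. So the pairs consisting of an LP and an initial basis fall into $2^{O(n^2m\log m)}$ classes, and every word behaves identically within a class. Completing the task $(\pi,\emptyset,P)$ means solving the LP. A union bound over the classes finishes the proof. $\square$

*Proof of Theorem 1.* For $g_0\ge d\ge d_0$, put

$$y=\log(2g_0/d),\qquad\Delta=\left\lceil\sqrt{d\log d/y}\,\right\rceil,\qquad x=\frac{\log d}{\Delta}.$$

These parameters satisfy Lemma 2, and $e^{4\kappa x}\le d^8$. Keeping them fixed, unfold (5) from $(\theta,g)=(d,g_0)$ until $\theta\le0$ or $g\le d/2$. Each application costs a factor $d^{O(1)}$. The depth is at most $d/\Delta+y/x+2$, and

$$\left(\frac d\Delta+\frac yx+2\right)\log d\ \le\ 2\sqrt{dy\log d}+y+2\log d.$$

Therefore

$$\lambda(d,g_0)\le e^{O(\sqrt{dy\log d}\,+\,y)}\left(g_0+\lambda(\lfloor d/2\rfloor,\lfloor d/2\rfloor)\right). \tag{6}$$

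Take $g_0=d$ and iterate. The exponents decrease geometrically, so $\lambda(d,d)\le e^{O(\sqrt{d\log d})}$. Now apply (6) with $d=\max\{n,d_0\}$ and $g_0=m$; the case $m<d_0$ is trivial. This bounds $\lambda(n,m)$ by an expression of the stated form, and Lemma 3 costs a further polynomial factor. $\square$

The proof gives a sampling procedure whose output is universal with high probability. It does not give an efficient deterministic construction.

## 5 $\mathcal W_2$: Many Actions

For fixed $n$, Clarkson's algorithm [4] takes expected time linear in $k$. The same dependence on $k$ is possible without feedback, though with a worse dependence on $n$. We obtain $\mathcal W_2$ by using Algorithm 1 with $\Delta=1$.

**Theorem 2.** *There is a random schedule of length $k\cdot n^{O(n)}$ that solves any given MDP, from any given policy, with probability at least $1/2$. Moreover, $\ell(n,k)\le k^2\log k\cdot n^{O(n)}$.*

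*Proof.* Take $d=\max\{n,d_0\}$, $\Delta=1$, and $x=4$, so that $\kappa=1/8$. Define $c_0=2^{28d}$ and $c_\theta=46d^5(c_{\theta-1}+1)$. We show that $\lambda(\theta,g)\le c_\theta g$ for $0\le\theta\le d$, by induction on $\theta$ and $g$.

If $\theta=0$ or $g\le28d$, repeated sweeps suffice. Otherwise $g'\le ge^{-4}$, and (5) gives

$$\lambda(\theta,g)\le3e^{-2}c_\theta g+3e^2d^5(c_{\theta-1}+1)g\le c_\theta g.$$

Since $c_n=n^{O(n)}$, the first claim follows. Lemma 3 gives the second. $\square$

## 6 $\mathcal W_3$: Unfreezing

Even on DMDPs, improving all states together can take exponential time, as Zhong and Ye [23] showed for Howard's rule. Madani [15] obtained a polynomial variant of that rule by releasing one state at a time. We borrow his idea, and show that it works without comparing gains or testing for convergence. The counting of scales below follows Post and Ye [20].

### 6.1 Algorithm: $\mathcal W_3$

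Number the states $1,\dots,n$. The schedule has $n$ stages. Stage $s$ consists of $\lceil Cn^3k\log n\rceil$ sweeps of $\{1,\dots,s\}\times A$, where $C$ is a sufficiently large absolute constant.

### 6.2 Analysis

**Theorem 3.** *The schedule $\mathcal W_3$ has length $O(n^5k^2\log n)$ and solves every DMDP from every policy.*

*Proof.* We show by induction that stage $s$ ends with no improving pair at states $1,\dots,s$. It suffices to find a sweep of the stage that makes no switch.

We will work in sub-MDPs in which some of the states $1,\dots,s$ are free and all other states are frozen at their current actions. In such a sub-MDP, fix an optimal policy $\pi^\star$. Let $D(u)$ be the optimal value of $u$ minus its current value, and let $\Lambda(p)\ge0$ be minus the gain of the pair $p$ under $\pi^\star$. If the current trajectory from $u$ uses the pairs $p_0,p_1,\dots$, then

$$D(u)=\sum_{t\ge0}\gamma^t\Lambda(p_t). \tag{7}$$

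If $\pi^\star$ leads from $u$ to $u'$, then at some moment of every sweep,

$$D(u)\le\gamma D(u'). \tag{8}$$

For a free state, this holds just after its optimal action is offered. For a frozen state, it always holds.

We also use the following observation. A positive nonincreasing quantity that always lies within a factor $O(n)$ of one of $2nk$ fixed numbers can halve only $O(nk\log n)$ times.

*Case 1: $\gamma\le1-1/n$.* Let all of $1,\dots,s$ be free. By (8), $n$ sweeps halve $\max_uD(u)$. By (7), this maximum is within a factor $n$ of the largest $\Lambda(p)$ in the current policy. It therefore reaches zero within $O(n^2k\log n)$ sweeps.

*Case 2: $\gamma>1-1/n$.* Replace each reward by the gain of its pair at the start of the stage. This subtracts a fixed vector from all value functions and changes no gain. Values now start at zero. By the induction hypothesis, every available action at a state other than $s$ has nonpositive reward.

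Let $Z$ be the set of states with positive value. This set only grows, and the trajectory from every state of $Z$ visits $s$. A state outside $Z$ has not been switched in this stage, so it has reward zero and its successor is outside $Z$. If $Z$ is nonempty, it contains $s$.

Consider a run of consecutive sweeps during which $Z$ is constant and nonempty. All its switches occur in $Z$, so we also freeze the states outside $Z$. We show that $D$ vanishes within $O(n^2k\log n)$ sweeps. The next sweep then makes no switch or enlarges $Z$. Since $Z$ grows at most $n$ times, this will prove the theorem.

Under $\pi^\star$, every state of $Z$ reaches $s$ by a path inside $Z$. Once $D(s)=0$, inequality (8) makes $D$ vanish within $n$ more sweeps. If $\pi^\star$ leads from $s$ out of $Z$, one sweep gives $D(s)=0$. So suppose that $s$ lies on a cycle of $\pi^\star$ inside $Z$, of length $c\le n$.

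For $u\in Z$, put $E(u)=D(u)-\gamma^nD(s)$. We claim that $E(u)$ never increases. If a switch raises the value of its own state $w$ by $\varepsilon$, it raises the value of a state that first reaches $w$ after $t$ steps by $\gamma^t\varepsilon$. It changes no other value. If $D(s)$ falls, then $s$ reaches $w$, and hence so does $u$. Thus $D(s)$ falls by at most $\varepsilon$, while $D(u)$ falls by at least $\gamma^n\varepsilon$. This proves the claim.

Suppose that $D(s)$ falls from $D_0$ to $D_1$ during $c$ sweeps. Inequality (8) gives $E(u)\le\gamma E(u')-\gamma^n(1-\gamma)D_1$. Apply this backwards around the cycle, one edge per sweep, to obtain

$$(1-\gamma^n)D_1\le\gamma^c(1-\gamma^n)D_0-\gamma^n(1-\gamma^c)D_1.$$

Rearranging,

$$D_1\le\left(1-\frac{1-\gamma^c}{1-\gamma^{n+c}}\right)D_0\le\frac{n}{n+c}D_0.$$

Hence $2n$ sweeps halve $D(s)$.

Finally, (7) expresses $D(s)$ as a combination of at most $n$ numbers $\Lambda(p)$. Each coefficient is $\gamma^t$ or $\gamma^t/(1-\gamma^{c'})$, with $t<n$ and $1\le c'\le n$. Since $\gamma^t\ge1/e$, a positive $D(s)$ lies within a factor $O(n)$ of some $\Lambda(p)$ or $\Lambda(p)/(1-\gamma)$. So $D(s)$ reaches zero within $O(n^2k\log n)$ sweeps. $\square$

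## 7 A Lower Bound for All Schedules

We now show that Theorem 3 cannot extend to stochastic transitions. We build an MDP that executes $\Theta(\log n)$ nested loops, each with $n^{\Omega(1)}$ iterations.

As in the constructions of Fearnley [8] and of Friedmann, Hansen, and Zwick [9], progress occurs when a cycle with a tiny exit probability closes. An arbitrary schedule can try to skip an inner loop by withholding letters. To prevent this, we build the cycles from threshold gates on randomly labelled states. A gate of an outer loop tolerates fewer withheld letters than a gate of an inner loop.

### 7.1 Construction

Fix integers $L,b\ge1$ and an odd integer $B\ge3$. There are $N=LB$ **modules** $(j,i)$, with **level** $1\le j\le L$ and index $1\le i\le B$. Each module $h$ has $N$ **gates** $[h,g]$, one for every module $g$. A gate consists of $b$ states, each with a *closing* action and an *opening* action.

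The **load** of a gate is the fraction of its states that take the closing action. Put $\tau_j=4^{-j}$. A gate of a module of level $j$ is **closed** if its load is at least $1-\tau_j$. A module is closed if all its gates are. Gates and modules that are not closed are **open**. A gate **prefers closing** if the closing action has the strictly larger action value at each of its states. It **prefers opening** in the symmetric case.

The run will consist of the phases of COUNT($L$) in Algorithm 2. Phase $(j,i)$ ends when module $(j,i)$ closes. During phases with odd $i$, level $j-1$ is reopened.

```
Algorithm 2  The order of phases
1: procedure COUNT(j)
2:     for i = 1, …, B do
3:         if i is even and j > 1 then COUNT(j−1)
4:         phase (j, i)
```

A policy has **type** $(j,i)$ if the following conditions hold.

- The closed modules of level $j$ are exactly those with index less than $i$.
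- For each $J>j$, there is an even index $i_J$ such that the closed modules of level $J$ are exactly those with index less than $i_J$. All gates of the other modules of level $J$ are open.
- If $i$ is even, all modules of level $j-1$ are closed.
- All modules below level $j-1$ are open.

**Lemma 4.** *There is a two-action discounted MDP with at most $(b+5)N^2$ states, in which every state outside the gates has two identical actions, such that under every policy of type $g_0=(j,i)$:*

1. *The gates of $g_0$ prefer closing. So do the gates of all closed modules, except those of level $j-1$ when $i$ is odd.*
2. *All remaining gates prefer opening, with the possible exception of the gates $[h,g_0]$ with $h$ above level $j$.*

*Proof.* We define a score for each gate, check its sign, and then realise these signs in an MDP.

*Step 1: affine forms.* Take one variable $z_h$ for each module, and define

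$$a_L=1,\qquad a_{j-1}=\sum_{i\text{ even}}(z_{j,i-1}-z_{j,i}).$$

The form $a_j$ will equal $1$ while COUNT($j$) is running. Let $z_{j,0}$ stand for $a_j$, and put $u_{j,i}=z_{j,i-1}-z_{j,i}$. Starting from $\beta_0=1$ and $\alpha_0=0$, define the constants

$$C_j=(B+1)\beta_{j-1}^B,\quad K_j=3NC_j,\quad\beta_j=2C_jK_j^{2j}+2,\quad\alpha_j=(\alpha_{j-1}+\beta_{j-1})C_{j+1}.$$

Each module has the form

$$E_{j,i}=1-\beta_j(1-z_{j,i-1})-\sum_{J>j}\alpha_J(1-a_J).$$

Each gate $[h,g]$ has a form $\varphi_{h,g}$. If $h$ has level $J$ and even index, and $g=(j,i)$ with $j<J$, put

$$\varphi_{h,g}=\begin{cases}K_J^{J-j}\,u_g&\text{if $i$ is even},\\ K_J^{J+j}\,u_g&\text{if $i$ is odd}.\end{cases}$$

In this definition, $u_{J-1,1}$ is read as $1-z_{J-1,1}$, so that $\varphi_{h,g}$ involves only variables below level $J$. In all other cases, put $\varphi_{h,g}=0$.

Order the modules by decreasing level and then increasing index, and let $\iota(h)$ be the position of $h$. The form $E_h$ involves only earlier variables. A policy therefore determines a unique vector $z^0$, with $z^0_h=E_h(z^0)$ for closed $h$ and $z^0_h=0$ for open $h$.

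Let $O_h$ be the set of $g$ for which $[h,g]$ is open. Evaluating all forms at $z^0$, define the **score**

$$\Gamma_{h,g}=\begin{cases}E_h&\text{if }O_h=\emptyset,\\[4pt] \varphi_{h,g}+\dfrac{NE_h-\sum_{g'\in O_h}\varphi_{h,g'}}{|O_h|}&\text{otherwise}.\end{cases}\tag{9}$$

*Step 2: signs of the scores.* Let the policy have type $g_0=(j,i)$. Computing $z^0$ in order gives the following.

- For $J\ge j$, we have $a_J=1$. Closed modules of level $J$ have $E=1$, as does the first open one. The later ones have $E=1-\beta_J$.
- If $i$ is even, then $E=z^0=1$ throughout level $j-1$. All forms $u_g$ below level $j$ vanish, and $a_J=0$ for $J<j-1$.
- If $i$ is odd, then $a_{j-1}=0$. Induction on $i'$ gives $1\le1-z^0_{j-1,i'}\le\beta_{j-1}^{i'}$. Hence $E\le1-\beta_{j-1}$ throughout level $j-1$.
- Every module of level $J<j-1$ has $E\le1-\beta_J$. For even $i$, this is immediate. For odd $i$, the only positive correction to $1-\beta_J$ comes from $a_{j-2}$, and $|a_{j-2}|\le C_j$. This correction is at most $(\alpha_{j-2}+\beta_{j-2})C_j$, which the term $-\alpha_{j-1}(1-a_{j-1})$ cancels.

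In particular, the variables of level $J$ are bounded in absolute value by $\beta_J^B$. So, for $h$ of level $J$, every form $u_g$ used in $\varphi_{h,g}$ is bounded by $C_J$, and $|\varphi_{h,g}|\le C_JK_J^{2J}$. By the choice of $\beta_J$, all scores of a module with $E_h\le1-\beta_J$ are negative.

The closed modules with $E_h=1$ have positive scores. So does $g_0$, since $E_{g_0}=1$ and all $\varphi_{g_0,g}$ vanish.

There remain the modules $h=(J,i_J)$ with $J>j$. All their gates are open, and $E_h=1$. Since $u_{g_0}=1$, the number $w=\varphi_{h,g_0}$ is a positive power of $K_J$. Any other $g$ with $\varphi_{h,g}\ne0$ either has even index and level above $j$, or has level below $j$ while $i$ is odd. In both cases its power of $K_J$ is smaller, so $|\varphi_{h,g}|\le C_Jw/K_J=w/(3N)$. For $g\ne g_0$, it follows that

$$\Gamma_{h,g}\le\frac w{3N}+1-\frac wN+\frac w{3N}=1-\frac w{3N}<0.$$

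Thus the score is positive wherever the lemma asserts a preference for closing, and negative wherever it asserts a preference for opening.

*Step 3: the MDP.* We use small parameters $\varepsilon,\delta,\xi>0$, chosen in that order, and first work with undiscounted total reward. Each module $h$ has a *hub*, and a *terminal* carrying the form $E_h$. Each gate $[h,g]$ has an *entrance*, and a terminal carrying the form $-\delta\varphi_{h,g}$. There is one absorbing state. Only terminals have nonzero rewards.

A hub moves to its own terminal with probability $\delta$. Otherwise it moves to the entrance of one of its gates, chosen uniformly.

For a gate of a module of level $j$, put $t=\lfloor\tau_jb\rfloor$. The entrance moves to the gate's terminal with probability $\xi^{2t+1}$, and otherwise to the first of the gate's $b$ states. These states form a path that ends at the hub. A closing action advances along the path. An opening action advances with probability $\xi^2$, and otherwise returns to the entrance.

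If $o$ states of the gate take the opening action, the probability of reaching the hub from the entrance before the terminal is

$$p_{h,g}=\frac{(1-\xi^{2t+1})\xi^{2o}}{(1-\xi^{2t+1})\xi^{2o}+\xi^{2t+1}}.$$

As $\xi\to0$, this tends to $1$ for a closed gate and to $0$ for an open gate. At a state followed on the path by $o'$ opening actions,

$$Q(\text{closing})-Q(\text{opening})=(1-\xi^2)\,\xi^{2o'}(1-p_{h,g})\big(V(\text{hub})-V(\text{gate's terminal})\big). \tag{10}$$

It remains to specify the terminals. Put $y_g=\varepsilon^{\iota(g)}z_g$. For a terminal that belongs to module $h$ or one of its gates and carries the form $\psi$, write

$$\varepsilon^{\iota(h)}\psi(z)=c_0+\sum_gc_gy_g,\qquad c=\sum_gc_g.$$

Since $E_h$ involves only earlier variables, a small $\varepsilon$ ensures $|c_g|\le1/(4N)$ at the module terminals. A small $\delta$ then ensures the same at the gate terminals. The terminal pays reward $c_0$ and moves to the hub of $g$ with probability $c_g+(1-c)/(2N)$. These probabilities are positive and sum to $(1+c)/2\le5/8$. The remaining probability leads to the absorbing state. Under every policy, absorption occurs with probability one.

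Let $V_h$ be the value of the hub of $h$. Put $\bar V=\frac1{2N}\sum_hV_h$, and define $z$ by $y_h=V_h-\bar V$. The terminal above has value $\varepsilon^{\iota(h)}\psi(z)+\bar V$. The Bellman equation at the hub therefore becomes

$$z_h=\delta E_h(z)+\frac{1-\delta}N\sum_g\Big(p_{h,g}z_h-(1-p_{h,g})\,\delta\varphi_{h,g}(z)\Big), \tag{11}$$

and (10) has the sign of $z_h+\delta\varphi_{h,g}(z)$.

The chain on hubs and terminals is absorbing for all $p_{h,g}\in[0,1]$, so $z$ is continuous in these probabilities. In the limit $\xi\to0$, equation (11) reads $z_h=E_h(z)$ for closed $h$. For open $h$, it reads

$$z_h=\delta\cdot\frac{NE_h(z)-(1-\delta)\sum_{g\in O_h}\varphi_{h,g}(z)}{N\delta+(1-\delta)|O_h|}.$$

At $\delta=0$, this is the nonsingular triangular system defining $z^0$. Hence $z\to z^0$ as $\delta\to0$. For closed $h$, the quantity $z_h+\delta\varphi_{h,g}(z)$ tends to $\Gamma_{h,g}$. For open $h$, it tends to $\Gamma_{h,g}$ after division by $\delta$.

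Only finitely many strict inequalities are required. They all hold if we take $\delta$ small, then $\xi$ small, and finally a discount factor sufficiently close to $1$. The number of states is $bN^2+2N^2+2N+1\le(b+5)N^2$. $\square$

### 7.2 Analysis

Put $\eta=4^{-L}/12$, and assume that $b\ge1/\eta$. Fix a schedule $W$. For a contiguous part $I$ of $W$, let $\mu(I)$ be the fraction of the $2bN^2$ letters of gate states that are absent from $I$.

Call the MDP **balanced** for $W$ if the following holds for every $I$ and every gate. The fraction of the gate's closing letters absent from $I$ is within $\eta$ of $\mu(I)$, and so is the fraction of its opening letters absent from $I$. Balance has three direct consequences for the load of a gate at the end of $I$.

- **(a)** If the gate prefers closing before each letter of $I$, the load is at least $1-\mu(I)-\eta$.
- **(b)** If it prefers opening before each letter of $I$, the load is at most $\mu(I)+\eta$.
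- **(c)** In any case, the load has grown by at most $1-\mu(I)+\eta$ during $I$.

**Lemma 5.** *Suppose that the MDP is balanced for $W$ and that $|W|<((B-1)/2)^L$. Then $W$ does not solve it from the policy that takes every opening action.*

*Proof.* We show by induction that the run follows the phases of COUNT($L$) until $W$ is exhausted, with two properties. During phase $(j,i)$, the policy has type $(j,i)$. If that phase is completed and $I$ is the part of $W$ read during it, then

$$\mu(I)+\eta\le2\tau_j. \tag{12}$$

The initial policy has type $(L,1)$. Consider the start of a phase $g=(j,i)$. The *guards* of this phase are the gate $[g,g]$ and the gates $[h,g]$ of open modules $h$ above level $j$.

*Every guard starts with load at most $\tau_j/2$.* If $j=L$, the only guard has preferred opening since the beginning, so its load is zero. Otherwise, the current execution of COUNT($j$) was immediately preceded by a phase $(j+1,i')$ with $i'$ odd. By Lemma 4, every guard preferred opening during that phase and has done so since. By (b) and (12), its load is at most $2\tau_{j+1}=\tau_j/2$.

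*The type persists until $g$ closes.* By Lemma 4, it could fail only if a guard $[h,g]$ with $h\ne g$ closed. Suppose that the type has held through the part $I$ of the phase read so far. Some gate of $g$ is still open, so (a) gives $\mu(I)>\tau_j-\eta$. One more letter changes a load by at most $1/b\le\eta$. By (c), the load of a guard after that letter is less than

$$\frac{\tau_j}2+1-\tau_j+3\eta\ \le\ 1-\tau_{j+1}.$$

Thus all guards above level $j$ stay open, up to and including the letter that closes $g$.

*The end of the phase.* When $g$ closes, the load of $[g,g]$ has grown by at least $1-\frac32\tau_j$. By (c), the part $I$ read during the phase satisfies $\mu(I)\le\frac32\tau_j+\eta$, which gives (12).

By (b), every gate that preferred opening throughout the phase now has load at most $2\tau_j\le1/2$, and is open. These include all gates of the open modules of level $j$. If $i$ is odd, they also include all gates of level $j-1$. Unless the last phase has just ended, the policy therefore has the type of the next phase, namely:

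- $(j-1,1)$, if $j>1$ and $i<B$ is odd;
- $(j,i+1)$, in the other cases with $i<B$;
- $(j+1,i_{j+1})$, if $i=B$ and $j<L$.

This completes the induction. There are at least $((B-1)/2)^L$ phases, and each uses at least one letter. So $W$ ends during some phase $g$. Module $g$ then has an open gate that prefers closing, and the policy is not optimal. $\square$

**Theorem 4.** *There is a constant $c>0$ with the following property. For all sufficiently large $n$ and all $k\ge2$, every random schedule of length at most $n^{c\log n}$ fails with probability $1-o(1)$ on some MDP with $n$ states and $k$ actions, from some initial policy. In particular, $\ell(n,k)\ge n^{\Omega(\log n)}$.*

*Proof.* Take

$$B=2\lfloor n^{1/5}\rfloor+1,\qquad L=\left\lfloor\tfrac18\log_2n\right\rfloor,\qquad b=\lfloor n/N^2\rfloor-5.$$

Then $((B-1)/2)^L=e^{\Theta(\log^2n)}$ and $\eta^{-2}\le144\sqrt n$. Hence $\eta^2b=\Omega(n^{1/10}/\log^2n)$, and in particular $b\ge1/\eta$. Pad the MDP of Lemma 4 to $n$ states with absorbing states. If $k>2$, add actions whose rewards are so low that they are never improving.

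Now relabel the gate states at random. Split their $bN^2$ names into $b$ fixed groups of size $N^2$. Assign the names in group $t$ to the $t$-th states of the gates by a uniformly random bijection. At each gate state, toss a fair coin to decide which of the first two action names denotes closing. All these choices are independent.

Fix a word $W$ shorter than $((B-1)/2)^L$, a contiguous part $I$ of it, and a gate. The gate's $b$ closing letters are independent, and the expected fraction of them absent from $I$ is $\mu(I)$. The same holds for its opening letters. By Hoeffding's inequality and a union bound, the MDP is unbalanced with probability at most

$$4|W|^2N^2e^{-2\eta^2b}=o(1).$$

By Lemma 5, every such word fails with probability $1-o(1)$ over the relabelling. For a random schedule, averaging gives one relabelling on which it fails with probability $1-o(1)$. $\square$

The numbers in this construction may need superpolynomially many bits. Theorem 4 excludes polynomial bounds in $n$ and $k$, but not bounds that also depend polynomially on the bit-size.

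## 8 Summary

We have studied Simplex algorithms that fix all their attempted switches in advance. One list of subexponential length solves every MDP of a given size, and indeed every nondegenerate LP. No list of polynomial length solves all two-action MDPs, although one solves all deterministic MDPs.

Three questions remain. The first is to close the gap between $n^{\Omega(\log n)}$ and $e^{O(\sqrt{n\log n})}$; in particular, we do not know whether schedules can attain the adaptive bound $e^{O(\sqrt n)}$ for two actions. The second is to construct a subexponential universal schedule explicitly. The third is whether a schedule can be polynomial in $k$ and subexponential in $n$ at the same time, as Clarkson's method is with feedback.
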